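\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cs}{\hat C^{\mathrm{soft}}_{n,\alpha}}
\newcommand{\Ct}{\tilde C^{\mathrm{soft}}_{n,\alpha}}

\title{The Price of Exact Coverage in Leave-One-Out Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

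\begin{document}
\maketitle

\begin{abstract}
Leave-one-out prediction intervals come in two standard forms. Jackknife+ is short but guarantees only coverage $1-2\alpha$. Jackknife-minmax guarantees $1-\alpha$ but is lengthened by the whole spread $\delta$ of the leave-one-out predictions. We show that, for $\delta\ge n^{-1/2}$, the least possible price of the $1-\alpha$ guarantee is of order $\delta^{4/3}$ in expected length. The upper bound is attained by a smoothed and randomized Jackknife+, which uses the same fits and covers with probability at least $1-\alpha$ for every symmetric learner and all exchangeable data. The matching minimax lower bound applies to every procedure that sees the data, the full fit and the leave-one-out fits, and it separates all such procedures from full conformal prediction. For smooth, strongly convex regression, the new interval can be computed from one fit by approximate leave-one-out (ALO) updates without losing the finite-sample guarantee. In the proportional Gaussian model its excess length is at most $n^{-2/3}\polylog(n)$.
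\end{abstract}

\section{Introduction}

A distribution-free prediction interval should cover a new response with probability $1-\alpha$, be short, and be cheap to compute. Full conformal prediction \cite{vovk2005} has the right coverage, but retrains the model for each candidate response. Leave-one-out methods \cite{barber2021} need $n$ fits in total, and Cong and Liu \cite{congliu} showed that in high-dimensional Gaussian models these fits can be replaced asymptotically by ALO estimators obtained from a single fit.

Cong and Liu also asked whether working with leave-one-out fits, instead of full conformal prediction, makes the intervals longer. Their partial answer is that the intervals agree up to $o(1)$ in one linear model. The methods being compared have different guarantees, however. Jackknife+ can miss with probability close to $2\alpha$. Jackknife-minmax removes the factor two by adding the range $\Delta$ of the leave-one-out predictions to the length, which costs between about $7\%$ and $20\%$ in the simulations of \cite{congliu}.

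In this paper we ask the question with the guarantee held fixed: \emph{how much length must a leave-one-out method give up in order to have coverage $1-\alpha$ for every learner?} For learners with $\Delta\le\delta$, the minimax answer is of order $\delta^{4/3}$. This is less than the price $\delta$ paid by Jackknife-minmax, and more than the price paid by full conformal prediction on the same hard instances.

{\bf Contribution.}
\begin{itemize}
\item We introduce Soft Jackknife+. It smooths the quantiles of Jackknife+ at a bandwidth $w$, adds centered noise of size $w$, and widens each side by $w\log\cosh(\Delta/w)\le\Delta^2/(2w)$. Its coverage is at least $1-\alpha$ with no stability assumption (Theorem~\ref{thm:cover}). The proof rests on a new inequality for smoothed tournaments.
\item We prove that its excess length is $O(\delta^{4/3})$ on a class of stable problems (Theorem~\ref{thm:upper}), and that no valid leave-one-out procedure has a better rate (Theorem~\ref{thm:lower}). On the instances used in the lower bound, full conformal prediction with deleted residuals has excess length $O(\delta^2+1/n)$.
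\item We give a one-fit ALO version that is valid in finite samples for all exchangeable data. In the proportional Gaussian model, where $\Delta\le n^{-1/2}\polylog(n)$ with high probability, its excess length is at most $n^{-2/3}\polylog(n)$ (Theorem~\ref{thm:alo}).
\end{itemize}

{\bf Related work.}
Barber et al.\ \cite{barber2021}, building on cross-conformal prediction \cite{vovk2015}, introduced Jackknife+ and Jackknife-minmax and showed that the factor two can be attained. We use their array of leave-two-out residuals, and Lemma~\ref{lem:tour} takes the place of their counting argument, which goes back to Landau \cite{landau}. The closest result to Theorem~\ref{thm:cover} is due to Gasparin \cite{gasparin}. Using p*-values \cite{wang}, he obtains coverage $1-\alpha$ by running Jackknife+ at a random level, roughly uniform on $(0,2\alpha)$. That randomization does not shrink for stable learners: for standard Laplace residuals the excess length tends to $2(1-\log2)$.

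Coverage close to $1-\alpha$ is known if stability is \emph{assumed} \cite{barber2021,steinberger,amann,liang,tournament}. Exact coverage is known if a stability bound or an optimization certificate is available \cite{ndiaye2019,ndiaye2022,leezhang}, at the cost of an inflation linear in the bound. Smoothing of quantiles and of conformal comparisons is itself not new \cite{azzalini,stutz}. In the proportional regime, leave-one-out expansions and ALO are analyzed in \cite{elkaroui,rad,bellec}, and full conformal prediction in \cite{clarte,gibbs}. We know of no earlier lower bound on the excess length of all valid leave-one-out procedures.

{\bf Notations.}
Let $Z_i=(x_i,y_i)\in\R^p\times\R$, $\D=\{Z_1,\dots,Z_n\}$, $\D_{/i}=\D\setminus\{Z_i\}$ and $N=n+1$. A learner $\A$ maps a finite multiset of observations to a regression function, so it is symmetric by definition. All maps are measurable. We write $\hat\mu=\A(\D)$, $\hat\mu_{/i}=\A(\D_{/i})$, and
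\[
m_i=\hat\mu_{/i}(x_{n+1}),\qquad R_i=|y_i-\hat\mu_{/i}(x_i)|,\qquad \Delta=\max_i m_i-\min_i m_i .
\]
The logistic function is $\pi(t)=1/(1+e^{-t})$, and $L$ is a random variable with distribution function $\pi$, independent of the data. Lebesgue measure is denoted by $|\cdot|$, and Euclidean and operator norms by $\|\cdot\|$. The order statistic of rank $\lceil(1-\alpha)N\rceil$ of $v_1,\dots,v_n$ is $\hat q^+_{n,\alpha}\{v_i\}$. The level $\alpha\in(0,1)$ is fixed. The constants $c,C>0$ depend only on $\alpha$ and on the constants in the assumptions, and may change from line to line.

\section{Preliminaries}

\subsection{Full conformal prediction}
We use the version with deleted residuals \cite{vovk2005}, which remains useful when the learner interpolates. For a candidate response $y$, let $\sigma_i(y)$ be the absolute residual of $Z_i$ under the fit $\A(\D_{/i}\cup\{(x_{n+1},y)\})$. The set
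\[
\hat C^{\mathrm{FCP}}_{n,\alpha}=\big\{y:\ |y-\hat\mu(x_{n+1})|\le\hat q^+_{n,\alpha}\{\sigma_i(y)\}\big\}
\]
has coverage at least $1-\alpha$ for exchangeable data.

\subsection{Leave-one-out procedures}
The two intervals of \cite{barber2021} are
\begin{align*}
\hat C^{\mathrm{jackknife+}}_{n,\alpha}&=\big[-\hat q^+_{n,\alpha}\{R_i-m_i\},\ \hat q^+_{n,\alpha}\{R_i+m_i\}\big],\\
\hat C^{\text{jack-mm}}_{n,\alpha}&=\big[\min_i m_i-\hat q^+_{n,\alpha}\{R_i\},\ \max_i m_i+\hat q^+_{n,\alpha}\{R_i\}\big].
\end{align*}
The second has length $2\hat q^+_{n,\alpha}\{R_i\}+\Delta$. More generally, a \emph{leave-one-out procedure} is any map, possibly randomized,
\[
(\D,\ x_{n+1},\ \hat\mu,\ \hat\mu_{/1},\dots,\hat\mu_{/n})\longmapsto \hat C\subseteq\R .
\]
It may use the raw data and evaluate the $n+1$ fitted functions anywhere, and its output need not be an interval. It has no other access to $\A$. We call it \emph{valid} if $\PP\{y_{n+1}\in\hat C\}\ge1-\alpha$ for every learner and every exchangeable law of $Z_1,\dots,Z_N$.

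\subsection{Leave-one-out approximation}
For a convex loss $\rho$ and a penalty $r_0$, both twice differentiable, with $r_0''\ge\nu>0$, let $\hat\theta$ minimize
\begin{equation}\label{eq:erm}
\Phi(\theta)=\sum_{j=1}^n\rho(y_j-x_j^\top\theta)+\sum_{k=1}^p r_0(\theta_k),
\end{equation}
and let $\hat\mu(x)=x^\top\hat\theta$. Let $\Phi_i$ omit the $i$-th observation, and let $\hat\theta_{/i}$ be its minimizer. With $J_i=\nabla^2\Phi_i(\hat\theta)$, define
\begin{equation}\label{eq:chord}
\theta_i^{(0)}=\hat\theta,\qquad \theta_i^{(k+1)}=\theta_i^{(k)}-J_i^{-1}\nabla\Phi_i(\theta_i^{(k)}).
\end{equation}
The first iterate is the ALO estimator of \cite{rad,congliu}. We will use the second. Each $J_i$ is a rank-one modification of $\nabla^2\Phi(\hat\theta)$, so all second iterates together cost $O(n^2p+np^2+p^3)$ operations. For $n\asymp p$ this is the same order as ALO.

\subsection{Assumptions}
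The following assumptions are used only to measure length. Suppose that the observations are i.i.d.\ from $P$. For a sample $S$ of size $n-1$ and an independent $(x,y)\sim P$, put
\[
F_S(t)=\PP\{|y-\A(S)(x)|\le t\mid S\},\qquad F=\E F_S,\qquad q=\inf\{t:F(t)\ge1-\alpha\}.
\]
An oracle who knows $F$ would use the half-width $q$. The \emph{excess length} of a procedure is
\[
\mathcal E(\hat C;P,\A)=\E|\hat C|-2q .
\]

\begin{assumption}\label{ass:class}
(a) $\PP\{\Delta>\delta\}\le\delta^2$ and $\E\Delta^4+\E R_1^4\le K$.\\
(b) Almost surely $F_S$ has a density bounded by $K$, and $\var F_S(t)\le K\delta^2$ for all $t$.\\
(c) For some $\varphi\in[1/K,K]$ and all $t\in\R$,
$|F(t)-(1-\alpha)-\varphi(t-q)|\le K\{(t-q)^2+\delta^2\}$.
\end{assumption}

We denote by $\mathcal P_n(\delta,K)$ the set of pairs $(P,\A)$ satisfying Assumption~\ref{ass:class}. Parts (a) and (b) say that the predictions and the residual distribution are stable at scale $\delta$. Part (c) says that the target quantile is regular.

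\begin{assumption}\label{ass:gauss}
(a) The ratio $n/p$ is bounded away from $0$ and $\infty$. The $x_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le C_X/p$, and $y_i=x_i^\top\theta^*+\epsilon_i$ with $\|\theta^*\|^2\le C_Xp$.\\
(b) The $\epsilon_i$ are i.i.d.\ and independent of the covariates. Their law is fixed and sub-exponential, with a positive Lipschitz density.\\
(c) The functions $\rho$ and $r_0$ in \eqref{eq:erm} are fixed and have bounded second and third derivatives.
\end{assumption}

\begin{remark}
Part (c) allows the squared and pseudo-Huber losses, ridge, and the pseudo-Huber plus ridge penalty used in \cite{congliu}. We show in Section~\ref{app:alo} that Assumption~\ref{ass:gauss} implies Assumption~\ref{ass:class} with $\delta=n^{-1/2}\polylog(n)$.
\end{remark}

\section{Main results}

\subsection{Algorithm}
Fix a bandwidth $w>0$ before seeing the data. The soft quantile $Q_w\{v_i\}$ is the unique solution $t$ of
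\begin{equation}\label{eq:softq}
\sum_{i=1}^n\pi\Big(\frac{v_i-t}{w}\Big)=\alpha N-1,
\end{equation}
and is $+\infty$ if $\alpha N\le1$. It is increasing in each $v_i$ and commutes with translations. Set
\begin{equation}\label{eq:interval}
\eta=w\log\cosh(\Delta/w),\qquad
\Cs=\big[-Q_w\{R_i-m_i\}-wL-\eta,\ \ Q_w\{R_i+m_i\}+wL+\eta\big].
\end{equation}
An interval whose endpoints are in the wrong order is empty. Note that $\eta\le\min\{\Delta,\Delta^2/(2w)\}$.

\begin{algorithm}[H]
\caption{Soft Jackknife+}
\begin{algorithmic}
\Statex \textbf{Input:} $\D$, $x_{n+1}$, a learner $\A$, $\alpha$, $w$
\Statex \textbf{Output:} The interval $\Cs$
\State 1. Compute $m_i$ and $R_i$ for $i=1,\dots,n$, and the range $\Delta$.
\State 2. Solve \eqref{eq:softq} for $v_i=R_i+m_i$ and for $v_i=R_i-m_i$.
\State 3. Draw $L$ and return \eqref{eq:interval}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
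\caption{Soft Jackknife+ with certified ALO estimators}\label{alg:alo}
\begin{algorithmic}
\Statex \textbf{Input:} $\D$, $x_{n+1}$, the objective \eqref{eq:erm}, $\alpha$, $w$
\Statex \textbf{Output:} The interval $\Ct$
\State 1. Compute $\hat\theta$, and then $\tilde\theta_{/i}=\theta_i^{(2)}$ for $i=1,\dots,n$ from \eqref{eq:chord}.
\State 2. Compute $\gamma=\nu^{-1}\max_{i\le n}\|\nabla\Phi_i(\tilde\theta_{/i})\|\cdot\max_{j\le n+1}\|x_j\|$.
\State 3. Form the endpoints in \eqref{eq:interval} from $\tilde m_i=x_{n+1}^\top\tilde\theta_{/i}$ and $\tilde R_i=|y_i-x_i^\top\tilde\theta_{/i}|$.
\State 4. Decrease the left endpoint by $4\gamma$ and increase the right endpoint by $4\gamma$.
\end{algorithmic}
\end{algorithm}

\subsection{Coverage guarantee}
Define two smoothed cross-conformal p-values by
\[
p_\pm(y)=\frac1N\bigg\{\pi(L)+\sum_{i=1}^n\pi\Big(L+\frac{R_i-|y-m_i|\pm\eta}{w}\Big)\bigg\}.
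\]

\begin{theorem}\label{thm:cover}
For every learner, every exchangeable law of $Z_1,\dots,Z_N$ and every $w>0$,
\[
\PP\{p_+(y_{n+1})\le\alpha\}\le\alpha\le\PP\{p_-(y_{n+1})\le\alpha\}.
\]
Moreover, $\PP\{y_{n+1}\in\Cs\}\ge1-\alpha$.
\end{theorem}

Thus, after smoothing, the exact level is bracketed by shifts that are quadratic in the observed instability. The theorem follows from a deterministic inequality.

\begin{lemma}\label{lem:tour}
Let $(s_{ij})_{1\le i\ne j\le N}$ and $\lambda_1,\dots,\lambda_N$ be real numbers, and let $d_i\ge\max_js_{ij}-\min_js_{ij}$. Then
\[
\sum_{j=1}^N\pi(\lambda_j)\le\max_{i}\Big\{\pi(\lambda_i)+\sum_{j\ne i}\pi\big(\lambda_i+s_{ji}-s_{ij}+\log\cosh d_i\big)\Big\}.
\]
\end{lemma}

Lemma~\ref{lem:tour} and Theorem~\ref{thm:cover} are proved in Section~\ref{app:cover}.

\begin{remark}\label{rem:trim}
A few outlying predictions can be ignored. If $\Delta$ is replaced by the length of the shortest interval containing all but $t$ of $m_1,\dots,m_n$, for a fixed $t<n$, then the coverage is at least $1-\alpha-t/N-2\sqrt{t/N}$. This is also proved in Section~\ref{app:cover}.
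\end{remark}

\subsection{Optimal length}

\begin{theorem}\label{thm:upper}
For every dataset,
\begin{equation}\label{eq:detlen}
|\Cs|\le2\big(Q_w\{R_i\}+wL\big)_++\min\Big\{3\Delta,\frac{5\Delta^2}{4w}\Big\}.
\end{equation}
There are $w_0,C>0$, depending only on $\alpha$ and $K$, such that for $n^{-1/2}\le\delta\le w\le w_0$ and all $(P,\A)\in\mathcal P_n(\delta,K)$,
\[
\mathcal E(\Cs;P,\A)\le C\Big(w^2+\frac{\delta^2}{w}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $K_0,\delta_0,c>0$, depending only on $\alpha$, with the following property. For every $n$ with $\alpha N\ge2$ and every $\delta\in(0,\delta_0]$, there is a family $\mathcal H\subseteq\mathcal P_n(\delta,K_0)$ such that every valid leave-one-out procedure satisfies
\[
\sup_{(P,\A)\in\mathcal H}\mathcal E(\hat C;P,\A)\ge c\,\delta^{4/3}.
\]
Uniformly on $\mathcal H$, the excess length of $\hat C^{\mathrm{FCP}}_{n,\alpha}$ is $O(\delta^2+1/n)$, and that of Jackknife-minmax is $\delta+O(\delta^2+1/n)$.
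\end{theorem}

Taking $w=\delta^{2/3}$ and combining Theorems~\ref{thm:cover}--\ref{thm:lower} gives the main conclusion. For $K\ge K_0$ and all sufficiently small $\delta\ge n^{-1/2}$,
\begin{equation}\label{eq:minimax}
c\,\delta^{4/3}\le\inf_{\hat C}\ \sup_{(P,\A)\in\mathcal P_n(\delta,K)}\mathcal E(\hat C;P,\A)\le C\,\delta^{4/3},
\end{equation}
where the infimum is over all valid leave-one-out procedures.

The idea of the lower bound is as follows. If the exclusion probability of a procedure rises from $0$ to $1$ over a window of width $w$, the procedure pays $w^2$ in length. A learner with instability $\delta$ can make the training residuals look uniformly larger or smaller, by an amount of order $\delta$, to selected test points. It can do so while every one of these test points sees data with the law of a regular i.i.d.\ problem. Selecting the points at which the exclusion probability is convex raises the miscoverage by order $\delta^2/w$, and a valid procedure must hold this much in reserve. The sum $w^2+\delta^2/w$ is never smaller than $\delta^{4/3}$.

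\subsection{Guarantees from one fit}

\begin{theorem}\label{thm:alo}
For every objective of the form \eqref{eq:erm}, every exchangeable law and every $w>0$, Algorithm~\ref{alg:alo} satisfies $\PP\{y_{n+1}\in\Ct\}\ge1-\alpha$. Under Assumption~\ref{ass:gauss}, with $w=n^{-1/3}$ and $n$ large,
\[
\E|\Ct|\le2q+\frac{\polylog(n)}{n^{2/3}}.
\]
\end{theorem}

\begin{remark}
Without a correction such as $\gamma$, ALO intervals are not distribution-free. Let $x$ be uniform on the $2p$ signed coordinate vectors, let $y$ be an independent fair sign, and take $\rho(t)=t^2/2$ and $r_0(t)=t^2+\cos t$. The coordinates decouple. An observation that is alone on its coordinate has fitted value $ay_i$, where $a\in(0,1)$ solves $r_0'(a)=1-a$. Its ALO prediction is $by_i$ with $b=a-r_0'(a)/r_0''(a)$, and $0<b<1$ because $r_0''$ increases on $[0,1]$. Let $n/p<\alpha$ be fixed. By the bounded differences inequality, at least $\lceil(1-\alpha)N\rceil$ observations are alone with probability tending to one. If in addition $x_{n+1}$ lies on an unused coordinate, both ALO intervals of \cite{congliu} lie in $[b-1,1-b]$ and miss $y_{n+1}$. Their coverage is therefore at most $n/p+o(1)$.
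\end{remark}

\section{Discussion}
We return to two questions.
\begin{description}
\item[Q1:] Are leave-one-out intervals less efficient than full conformal prediction?
\item[Q2:] Is the noise $wL$ in the endpoints needed?
\end{description}

For Q1, which is the question of \cite{congliu}, the worst-case answer at equal guarantees is yes, and \eqref{eq:minimax} gives the size of the gap. At $\delta=n^{-1/2}$, the scale of the proportional regime, the worst-case excess length on $\mathcal H$ is of order $n^{-1/2}$ for Jackknife-minmax and of order $n^{-2/3}$ for the best valid leave-one-out procedure. For full conformal prediction it is $O(n^{-1})$.

For Q2, consider a valid interval procedure whose endpoints are within $v$, in root mean square, of those of the shortest $1-\alpha$ interval, uniformly on $\mathcal H$. Inequality \eqref{eq:tradeoff} below shows that its worst-case excess length is at least $c\delta^2/(\delta+v)-\delta^2$ whenever this is positive. Endpoints accurate to $O(\delta)$ therefore force the rate of Jackknife-minmax. The optimal rate requires endpoint errors of order at least $\delta^{2/3}$, which is the size of $wL$.

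Our results have the following limits. The lower bound is a minimax statement, proved with artificial learners, and we do not claim it for the estimator \eqref{eq:erm} itself. It uses validity for all exchangeable laws, and does not cover procedures that are valid only for i.i.d.\ data or that call the learner on further samples. The comparison with Jackknife-minmax concerns rates. We have not optimized constants or run experiments, and Soft Jackknife+ need not be shorter at small sample sizes. Choosing $w$ from the data while keeping exact coverage remains open.

\newpage
\appendix
\section*{\centering\LARGE Appendix}
\renewcommand{\thesection}{S.\arabic{section}}

\section*{Organization}
The proofs are arranged as follows. Symbols introduced in one section are local to it.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Section}&\textbf{Content}\\
\midrule
\ref{app:cover}&Lemma~\ref{lem:tour}, Theorem~\ref{thm:cover} and Remark~\ref{rem:trim} (coverage)\\
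\ref{app:upper}&Theorem~\ref{thm:upper} (upper bound on length)\\
\ref{app:lower}&Theorem~\ref{thm:lower} (lower bound on length)\\
\ref{app:alo}&Theorem~\ref{thm:alo} (ALO and the Gaussian model)\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
For all real $\lambda$ and $z$,
\begin{equation}\label{eq:logistic}
\pi(\lambda+z)-\pi(\lambda)=\pi(\lambda+z)\{1-\pi(\lambda)\}(1-e^{-z})\ge\pi'(\lambda)(1-e^{-z}),
\end{equation}
because $\pi'=\pi(1-\pi)$ and $\pi(\lambda+z)-\pi(\lambda)$ has the sign of $1-e^{-z}$.

Let $k_i$ be the expression in braces in the lemma, and put $T=\sum_j\pi(\lambda_j)$, $W_i=\pi'(\lambda_i)$ and $\eta_i=\log\cosh d_i$. Choose $c_i$ with $|s_{ij}-c_i|\le d_i/2$ for all $j\neq i$, and define
\[
u_i=\exp(\lambda_i-c_i+\eta_i/2),\qquad h_{ij}=(s_{ij}-c_i)-(s_{ji}-c_j),\qquad z_{ij}=\lambda_i-\lambda_j+s_{ji}-s_{ij}+\eta_i .
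\]
Then $h_{ji}=-h_{ij}$, and direct substitution gives $e^{-z_{ij}}=(u_j/u_i)\,e^{h_{ij}-(\eta_i+\eta_j)/2}$. By \eqref{eq:logistic},
\begin{equation}\label{eq:row}
k_i-T=\sum_{j\ne i}\{\pi(\lambda_j+z_{ij})-\pi(\lambda_j)\}\ge\sum_{j\ne i}W_j(1-e^{-z_{ij}}).
\end{equation}
Since $|h_{ij}|\le(d_i+d_j)/2$ and $\log\cosh$ is even and convex, we have $\cosh h_{ij}\le e^{(\eta_i+\eta_j)/2}$. Multiply \eqref{eq:row} by $W_iu_i^2$, sum over $i$, and pair the terms $(i,j)$ and $(j,i)$:
\[
\sum_iW_iu_i^2(k_i-T)\ge\sum_{i<j}W_iW_j\Big\{u_i^2+u_j^2-2u_iu_j\frac{\cosh h_{ij}}{e^{(\eta_i+\eta_j)/2}}\Big\}\ge\sum_{i<j}W_iW_j(u_i-u_j)^2\ge0 .
\]
The weights $W_iu_i^2$ are positive, so $k_i\ge T$ for some $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\hat\mu_{/ij}$ be the fit on $\{Z_1,\dots,Z_N\}\setminus\{Z_i,Z_j\}$. Put $s_{ij}=|y_i-\hat\mu_{/ij}(x_i)|/w$, and let $wd_i$ be the range of $\hat\mu_{/ij}(x_i)$ over $j\ne i$. These numbers satisfy the hypothesis of Lemma~\ref{lem:tour}. The functions
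\[
k_i^\pm(\lambda)=\pi(\lambda)+\sum_{j\ne i}\pi(\lambda+s_{ji}-s_{ij}\pm\log\cosh d_i)
\]
increase continuously and strictly from $0$ to $N$. Let $\lambda_i^\pm$ solve $k_i^\pm(\lambda)=\alpha N$. The lemma gives $\sum_i\pi(\lambda_i^+)\le\alpha N$. Applying it to $(-s_{ij})$ and $(-\lambda_i^-)$, and using $\pi(-t)=1-\pi(t)$, gives $\sum_i\pi(\lambda_i^-)\ge\alpha N$.

We have $Np_\pm(y_{n+1})=k_N^\pm(L)$. Permuting the observations permutes the $\lambda_i^\pm$, so exchangeability yields
\[
\PP\{p_\pm(y_{n+1})\le\alpha\}=\E\pi(\lambda_N^\pm)=\frac1N\,\E\sum_i\pi(\lambda_i^\pm).
\]
This proves the first assertion. If $y$ exceeds the right endpoint in \eqref{eq:interval}, then \eqref{eq:softq} gives
\[
\sum_{i=1}^n\pi\Big(L+\frac{R_i-(y-m_i)+\eta}{w}\Big)<\alpha N-1 .
\]
As $|y-m_i|\ge y-m_i$ and $\pi(L)<1$, it follows that $p_+(y)<\alpha$. The left endpoint is symmetric. Hence $y_{n+1}\notin\Cs$ implies $p_+(y_{n+1})\le\alpha$.
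\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:trim}]
Now $|s_{ij}-c_i|\le d_i/2$ holds only for $j$ outside a set $E_i$ of size at most $t$. Let $s=\sqrt{tN}$, and let $I$ consist of the indices that belong to at most $s$ of the sets $E_j$. At most $s<N$ indices lie outside $I$. For $i\in I$, bound below by $-1$ each term of the middle sum in \eqref{eq:row} for which $j\notin I$, $j\in E_i$ or $i\in E_j$. There are at most $t+2s$ such terms. The remaining set of pairs is symmetric, so the weighted sum over $i\in I$ gives $T\le\max_ik_i+t+2s$. The rest of the proof is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The deterministic bound}
We may assume $\alpha N>1$. The length is unchanged if a constant is added to all $m_i$, so assume also $|m_i|\le\Delta/2$. Let $\phi(s)=Q_w\{R_i+sm_i\}$ and $u_i=(R_i+sm_i-\phi(s))/w$. Differentiating \eqref{eq:softq} twice gives
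\[
\phi'=\frac{\sum_i\pi'(u_i)m_i}{\sum_i\pi'(u_i)},\qquad
\phi''=\frac{\sum_i\pi''(u_i)(m_i-\phi')^2}{w\sum_i\pi'(u_i)} .
\]
Thus $|\phi'|\le\Delta/2$. Since $|\pi''|\le\pi'$ and any weighted variance of the $m_i$ is at most $\Delta^2/4$, we also have $|\phi''|\le\Delta^2/(4w)$. Hence $\phi(1)+\phi(-1)\le2\phi(0)+\min\{\Delta,\Delta^2/(4w)\}$. Adding $2wL+2\eta$ proves \eqref{eq:detlen}.

\subsection{A variance bound}
From now on, $(P,\A)\in\mathcal P_n(\delta,K)$ and $n^{-1/2}\le\delta\le w\le w_0$. Define
\[
\hat G(t)=\frac1n\sum_{i=1}^n\pi\Big(\frac{R_i-t}{w}\Big),\qquad G=\E\hat G,\qquad H=\hat G-G .
\]

\begin{lemma}\label{lem:var}
For $k=0,1,2$ and all $t$, we have $\E H^{(k)}(t)^2\le C\delta^2w^{-2k}$.
\end{lemma}

\begin{proof}
We use a covariance argument in the style of \cite{rogers}. Let $g(r)=\pi^{(k)}((r-t)/w)$. We must show that $n^{-1}\sum_ig(R_i)$ has variance at most $C\delta^2$. Note that $|g|\le1$ and $|g'(r)|\le Cw^{-1}e^{-|r-t|/w}$.

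Write $g(R_i)=h_i+\Gamma(\D_{/i})$, where $\Gamma(S)=\int g\,dF_S$. Integration by parts gives $\Gamma(S)-\E\Gamma(S)=-\int g'(F_S-F)$. By Assumption~\ref{ass:class}(b) and Minkowski's inequality, $\Gamma(S)$ has standard deviation at most $C\delta$, and so does $n^{-1}\sum_i\Gamma(\D_{/i})$. Since $|h_i|\le2$, $\E[h_i\mid\D_{/i}]=0$ and $1/n\le\delta^2$, it remains to show that $\E h_1h_2\le C\delta^2$.

Let $Z_1',Z_2'$ be fresh observations. Define $R_1',h_1'$ by replacing $Z_2$ with $Z_2'$ in $R_1,h_1$, and define $R_2',h_2'$ by replacing $Z_1$ with $Z_1'$ in $R_2,h_2$. Integrating over $Z_2$ shows that $\E h_1'h_2=\E h_1'h_2'=0$, and integrating over $Z_1$ shows that $\E h_1h_2'=0$. Therefore
\[
\E h_1h_2=\E(h_1-h_1')(h_2-h_2').
\]
The training sets behind $R_1$ and $R_1'$ are two leave-one-out subsets of one sample of size $n$ that is independent of $Z_1$. Thus $\PP\{|R_1-R_1'|>\delta\}\le\delta^2$, and likewise for $R_2$. Outside these events, since $\delta\le w$,
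\[
|g(R_i)-g(R_i')|\le a_i:=C\frac\delta w\,e^{-|R_i'-t|/w},\qquad i=1,2 .
\]
Let $\E_i$ denote integration over $Z_i$ alone. The density bound gives $\E_ia_i\le C\delta$. Also $h_i-h_i'$ equals $g(R_i)-g(R_i')$ minus its $\E_i$-mean. It follows that
\[
|h_i-h_i'|\le a_i+C\delta+e_i,\qquad 0\le a_i,e_i\le C,\qquad \E e_i\le C\delta^2,
\]
where $e_i$ collects the indicator of the exceptional event and its $\E_i$-mean. Finally, $a_1$ does not depend on $Z_2$, so $\E a_1a_2=\E[a_1\E_2a_2]\le C\delta^2$. Expanding the product proves the claim.
\end{proof}

\subsection{The mean of the soft quantile}
Let $Q=Q_w\{R_i\}$, $D=Q-q$ and $\alpha_n=\alpha-(1-\alpha)/n$, so that $\hat G(Q)=\alpha_n$. Taking $w_0$ small ensures that $\alpha_n\ge\alpha/2$. Given the data, $Q$ is the $(1-\alpha_n)$-quantile of $R_I-wL$, where $I$ is a uniform index. Markov's inequality gives $|Q|\le C(n^{-1}\sum_iR_i+w)$ and $q\le C$, and hence $\E D^4\le C$. The density bound gives $q\ge(1-\alpha)/K$.

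We have $G(t)=1-\E F(t+wL)$ and $\E L=0$. Assumption~\ref{ass:class}(c) and $1/n\le\delta^2\le w^2$ therefore imply
\begin{equation}\label{eq:G}
|G(t)-\alpha_n+\varphi(t-q)|\le C\{(t-q)^2+w^2\}\qquad\text{for all }t.
\end{equation}
Choose a small constant $s_0\le q/2$ and take $w_0\le s_0$. For $w\le s\le s_0$, \eqref{eq:G} gives $G(q+s)\le\alpha_n-\varphi s/2$ and $G(q-s)\ge\alpha_n+\varphi s/2$. Since $\hat G$ is decreasing, Lemma~\ref{lem:var} and Chebyshev's inequality yield
\begin{equation}\label{eq:tail}
\PP\{|D|>s\}\le C\delta^2/s^2,\qquad w\le s\le s_0 .
\end{equation}
Let $B=\{|D|\le w\}$. Integrating \eqref{eq:tail}, and using H\"older's inequality on $\{|D|>s_0\}$, we obtain
\begin{equation}\label{eq:far}
\E[|D|;B^c]\le C(\delta^2/w+\delta^{3/2}).
\end{equation}

To treat $B$, put $M=\sup_{|t-q|\le w}|H'(t)|$. By Lemma~\ref{lem:var},
\[
\E M^2\le2\E H'(q)^2+2w\int_{q-w}^{q+w}\E H''(t)^2\,dt\le C\delta^2/w^2 .
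\]
On $B$, the equation $\hat G(Q)=\alpha_n$ and \eqref{eq:G} give
\[
|\varphi D-H(q)|\le M|D|+Cw^2 .
\]
If $M\le\varphi/2$, this implies $|D|\le C(|H(q)|+w^2)$. Otherwise $|D|\le w\le CwM$. In both cases $M|D|\le CM(|H(q)|+w^2+wM)$ on $B$, so $\E[M|D|;B]\le C(\delta^2/w+w^2)$. Moreover, $\E H(q)=0$ and \eqref{eq:tail} give $|\E[H(q);B]|=|\E[H(q);B^c]|\le C\delta^2/w$. Together with \eqref{eq:far} and $\delta^{3/2}\le\delta^{4/3}\le w^2+\delta^2/w$, this proves
\[
|\E Q-q|\le C(w^2+\delta^2/w).
\]

It remains to take expectations in \eqref{eq:detlen}. By \eqref{eq:tail}, $\PP\{Q+wL<0\}\le C\delta^2+e^{-c/w}$, so H\"older's inequality gives $\E(Q+wL)_+\le\E Q+C(\delta^{3/2}+w^2)$. By Assumption~\ref{ass:class}(a), the last term in \eqref{eq:detlen} has mean at most $5\delta^2/(4w)+3\E[\Delta;\Delta>\delta]\le C(\delta^2/w+\delta^{3/2})$. This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
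In this section all constants depend only on $\alpha$. Put $h=\delta/2$ and $q_0=\log(1/\alpha)$.

\subsection{The family}
For small $|u|$, define a probability density by
\[
f_u(z)=\begin{cases}\frac12e^{u-|z|},&|z|\ge q_0/4,\\[2pt] \frac12c_ue^{-|z|},&|z|<q_0/4,\end{cases}
\]
where $c_u$ is the normalizing constant. Since $c_0=1$, we can fix $u_0\in(0,q_0/16]$ such that $e^{-q_0/4}\le c_u\le2$ for $|u|\le2u_0$. We take $\delta_0\le\min\{u_0,1\}$ sufficiently small. With $q_u=q_0+u$, the set $\{|z|>q_u\}$ has probability $\alpha$ under $f_u$. The difference $f_u(z)-\alpha/2$ has the sign of $q_u-|z|$, and
\begin{equation}\label{eq:margin}
|f_u(z)-\alpha/2|\ge c\min\{1,\big||z|-q_u\big|\}.
\end{equation}

Let $x$ be uniform on a set $\mathcal X$ of $J$ points. Let $y=g(x)+\epsilon$, where $g:\mathcal X\to\R$ is arbitrary and $\epsilon\sim f_u$ is independent of $x$. Fix signs $\xi(U,x)\in\{-1,1\}$ for $U\subseteq\mathcal X$ and $x\in\mathcal X$. For a sample $S$ whose set of covariates is $U$, define
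\begin{equation}\label{eq:learner}
\A(S)(x)=\begin{cases}\text{the average response in $S$ at $x$},&x\in U,\\ g(x)+h\,\xi(U,x),&x\in\mathcal X\setminus U,\end{cases}
\end{equation}
and let $\A(S)$ vanish outside $\mathcal X$. The family $\mathcal H$ consists of all these pairs $(P,\A)$ with $|u|\le2u_0$ and $J\ge J_0$, where $J_0=J_0(n,\delta,\alpha)\ge n/\delta^2$ is large.

We check Assumption~\ref{ass:class}. Unless $x_{n+1}$ occurs in $\D$, which has probability at most $n/J\le\delta^2$, we have $\Delta\le\delta$. Each prediction at $x$ differs from $g(x)$ by at most $h+\max_l|\epsilon_l|\one\{x_l=x\}$, the maximum being over the training sample. So the fourth moments in (a) are at most $C(1+n/J)$. Every $F_S$ has density at most $2\sup f_u$. By symmetry of $f_u$, it is uniformly within $n/J$ of the distribution function $F^\circ$ of $|\epsilon-h|$, which gives (b). With $q^\circ=q_u+\log\cosh h$,
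\begin{equation}\label{eq:Fo}
1-F^\circ(t)=\alpha e^{q^\circ-t}\qquad\text{for }t\ge q_0/4+h .
\end{equation}
Hence $|F^\circ(t)-(1-\alpha)-\alpha(t-q^\circ)|\le C(t-q^\circ)^2$ for all $t$. It follows that $q=q_u+O(\delta^2)$ and that (c) holds with $\varphi=\alpha$. Thus $\mathcal H\subseteq\mathcal P_n(\delta,K_0)$ for some $K_0$.

\subsection{Short procedures are close to a threshold rule}
Fix a valid leave-one-out procedure $\hat C$, and let $\mathcal R$ be the positive part of its supremum excess length on $\mathcal H$. We may assume $\mathcal R<\infty$. Draw the values $g(x)$ independently and uniformly from $[-M,M]$, and let the $\xi(U,x)$ be independent fair signs. We call the resulting experiment the \emph{regular model with parameter $u$}. In it, define
\[
\psi_u(z)=\PP\{g(x_{n+1})+z\notin\hat C\}.
\]
The expected length is $\int(1-\psi_u)$. The noise $\epsilon_{n+1}$ is independent of $(g,x_{n+1},\hat C)$, so the miscoverage is $\int\psi_uf_u\le\alpha$. Put
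\[
\kappa_u=\alpha-\int\psi_uf_u\ge0,\qquad V_u=\int\big|\psi_u(z)-\one\{|z|>q_u\}\big|\min\{1,\big||z|-q_u\big|\}\,dz .
\]
The usual comparison with a density level set (see, e.g., \cite{lei2013}) is the identity
\[
\frac\alpha2\Big\{\int(1-\psi_u)-2q_u\Big\}=\kappa_u+\int\big(\psi_u(z)-\one\{|z|>q_u\}\big)\Big(f_u(z)-\frac\alpha2\Big)dz .
\]
The last integrand is nonnegative. By \eqref{eq:margin}, for $|u|\le2u_0$, all $J\ge J_0$ and all $M$,
\begin{equation}\label{eq:NP}
\kappa_u+V_u\le C(\mathcal R+\delta^2).
\end{equation}

\subsection{The constraint imposed by validity}
Put $s_0=0$, and $s_\sigma=\sigma h-\log\cosh h$ for $\sigma=\pm1$. Note that $|s_\sigma|\le\delta\le u_0$.

\begin{lemma}\label{lem:attack}
For $|u|\le u_0$ and every measurable $\chi:\R\to[0,1]$,
\[
\int_{|z|\ge q_0/2}\Big\{(1-\chi)\psi_u+\chi\,\frac{\psi_{u+s_1}+\psi_{u+s_{-1}}}2\Big\}f_u\,dz\le\alpha+C\Big(\frac nM+\frac{n^2}J\Big).
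\]
\end{lemma}

\begin{proof}
We construct an exchangeable experiment and apply validity to it.

\emph{The data.} Draw $g$ and $\xi$ as above, and draw $x_1,\dots,x_N$ from $\mathcal X$ without replacement. Let $y_i=g(x_i)+\epsilon_i$, with the $\epsilon_i$ i.i.d.\ from $f_u$. Call $i$ \emph{active} if $|\epsilon_i|\ge q_0/2$. Independently given the noises, assign to each active $i$ the type $\sigma_i=1$ or $\sigma_i=-1$, each with probability $\chi(\epsilon_i)/2$, and the type $\sigma_i=0$ otherwise. Inactive indices have type $0$.

\emph{Three auxiliary laws.} Let $B_v$ be the law of $\epsilon-h\varsigma$, where $\epsilon\sim f_v$ and $\varsigma$ is an independent fair sign. On $\{|b|\ge q_0/4+h\}$ it has density $\frac12e^{v-|b|}\cosh h$. For $\epsilon\sim f_u$, define the sub-probability measures
\[
B_0'=\PP\{|\epsilon|\ge q_0/2,\ \epsilon-h\varsigma\in\cdot\,\},\qquad
B_\sigma'=\PP\{|\epsilon|\ge q_0/2,\ \epsilon+\sigma h\sign(\epsilon)\in\cdot\,\}\quad(\sigma=\pm1).
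\]
Clearly $B_0'\le B_u$. For $\sigma=\pm1$, the measure $B_\sigma'$ has density $\frac12e^{u+\sigma h-|b|}$ on $\{|b|\ge q_0/2+\sigma h\}$ and vanishes elsewhere. On that set this is exactly the density of $B_{u+s_\sigma}$. So $B_\sigma'\le B_{u+s_\sigma}$ in all three cases, and
\[
\Pi_\sigma=\frac{B_{u+s_\sigma}-B_\sigma'}{\PP\{|\epsilon|<q_0/2\}}
\]
is a probability measure.

\emph{The learner.} Start from \eqref{eq:learner}. For each ordered pair $i\ne j$, overwrite the prediction at $x_i$ of the fit on $\{Z_1,\dots,Z_N\}\setminus\{Z_i,Z_j\}$ by $g(x_i)+a_{ij}$, where
\[
a_{ij}=\begin{cases}
-h\sigma_j\sign(\epsilon_i),& i\text{ active and }\sigma_j\ne0,\\
h\varsigma_{ij},& i\text{ active and }\sigma_j=0,\\
\epsilon_i-b_{ij},& i\text{ inactive}.
\end{cases}
\]
Here the $\varsigma_{ij}$ are fair signs and $b_{ij}\sim\Pi_{\sigma_j}$, all independent given the noises and types. Every realization is a symmetric learner. The construction treats the $N$ indices alike, so the data are exchangeable conditionally on the learner. Validity gives
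\begin{equation}\label{eq:valid}
\PP\{y_N\notin\hat C\}\le\alpha .
\end{equation}

\emph{What the procedure sees.} Condition on $(\epsilon_N,\sigma_N)=(z,\sigma)$ with $|z|\ge q_0/2$. For $j\le n$, the leave-one-out prediction is $m_j=g(x_N)+a_{Nj}$, and the signed leave-one-out residual is $b_j=\epsilon_j-a_{jN}$. The pairs $(a_{Nj},b_j)$ are i.i.d. Given $\epsilon_j$, the type $\sigma_j$ is symmetric, so $a_{Nj}/h$ is a fair sign. The residual $b_j$ is a function of $\epsilon_j$, $\sigma$ and fresh randomness, and does not involve $\sigma_j$. Hence $a_{Nj}/h$ is a fair sign independent of $b_j$. The law of $b_j$ is $B_\sigma'+\PP\{|\epsilon|<q_0/2\}\Pi_\sigma=B_{u+s_\sigma}$. Also, $\{\hat\mu(x_N)-g(x_N)\}/h$ is an independent fair sign. Therefore the vector
\[
\mathcal V=\big(g(x_N),\ \hat\mu(x_N),\ (m_j,b_j)_{j\le n}\big)
\]
has exactly the same law as in the regular model with parameter $u+s_\sigma$, conditioned on distinct covariates.

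In both experiments, the input of the procedure is the same function of four objects: $\mathcal V$, the covariates, the values of the fits at the unused points of $\mathcal X$, and $(y_j)_{j\le n}$. The second and third objects have the same joint law in both experiments, and are independent of the other two. The variables $(g(x_j))_{j\le n}$ are i.i.d.\ uniform on $[-M,M]$, and are independent of the noises and of the first three objects. So replacing each $y_j=g(x_j)+\epsilon_j$ by $g(x_j)$ changes the joint law of the four objects by at most $n\E|\epsilon|/(2M)$ in total variation. After this replacement the two laws coincide. Removing the conditioning on distinct covariates costs at most $N^2/J$. Consequently,
\[
\PP\{y_N\notin\hat C\mid\epsilon_N=z,\sigma_N=\sigma\}\ge\psi_{u+s_\sigma}(z)-C(n/M+n^2/J).
\]
Integrate over the event that $N$ is active and use \eqref{eq:valid}.
\end{proof}

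\subsection{Conclusion of the lower bound}
Let $V>0$ be any number such that $V_u\le V$ for $|u|\le2u_0$, all $J\ge J_0$ and all $M$. For $t\ge-q_u$, write
\[
\bar\psi_u(t)=\tfrac12\{\psi_u(q_u+t)+\psi_u(-q_u-t)\}=\one\{t>0\}+r(u,t).
\]
Then $|r|\le1$ and $2\int|r(u,t)|\min\{1,|t|\}\,dt=V_u$. Let $2\delta\le w\le w_1:=\min\{1/2,q_0/4\}$. Splitting the integral at $|t|=\sqrt V$ gives
\begin{equation}\label{eq:rL1}
\int_{|t|\le2w}|r(u,t)|\,dt\le3\sqrt V .
\end{equation}

Fix a smooth function $\zeta_0:\R\to[0,1/3]$, supported in $[-1,1]$, with $\zeta_0(t)=(1-t)/8$ for $|t|\le1/2$. Put $\zeta(t)=\zeta_0(t/w)$. Apply Lemma~\ref{lem:attack} with $\chi(z)=\zeta(t)e^t$, where $t=|z|-q_u$. This function takes values in $[0,1]$, vanishes for $|z|<q_0/2$, and satisfies $\chi(z)f_u(z)=\alpha\zeta(t)/2$. Since $\int_{|z|<q_0/2}\psi_uf_u\le CV_u$, the lemma and \eqref{eq:NP} give, for $|u|\le u_0$,
\begin{equation}\label{eq:gain}
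\int\zeta(t)\Big\{\frac12\sum_{\sigma=\pm1}\bar\psi_{u+s_\sigma}(t-s_\sigma)-\bar\psi_u(t)\Big\}dt\le C(\mathcal R+\delta^2).
\end{equation}
Here we have chosen $J$ and $M$ so large that $n/M+n^2/J\le\delta^2$.

Because $|s_\sigma|\le w/2$, the step function $\one\{t>0\}$ contributes to the left side of \eqref{eq:gain} exactly
\[
-\frac12\sum_{\sigma=\pm1}\int_0^{s_\sigma}\zeta(t)\,dt=\frac{\log\cosh h}8+\frac{h^2+(\log\cosh h)^2}{16w}\ge\frac{h^2}{16w}.
\]
To control the contribution of $r$, average \eqref{eq:gain} against a fixed smooth probability density $\omega$ supported in $[-u_0,u_0]$. With $\Psi(u,t)=\omega(u)\zeta(t)$, a change of variables turns this contribution into
\[
\iint r(u,t)\Big\{\frac12\sum_{\sigma=\pm1}\Psi(u-s_\sigma,t+s_\sigma)-\Psi(u,t)\Big\}\,du\,dt .
\]
The expression in braces is supported in $\{|u|\le2u_0,\ |t|\le2w\}$. The first and second derivatives of $\Psi$ are $O(1/w)$ and $O(1/w^2)$, while $|s_1+s_{-1}|\le h^2$ and $|s_\sigma|\le2h$. By Taylor's formula the expression is $O(h^2/w^2)$. Using \eqref{eq:rL1}, we conclude that
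\[
\frac{h^2}{16w}\le C_1\frac{h^2\sqrt V}{w^2}+C(\mathcal R+\delta^2).
\]
Choose $w=\max\{2,32C_1\}(\delta+\sqrt V)$. If $w\le w_1$, the first term on the right is at most half of the left side, and we obtain
\begin{equation}\label{eq:tradeoff}
(\delta+\sqrt V)(\mathcal R+\delta^2)\ge c\,\delta^2 .
\end{equation}
If $w>w_1$, then \eqref{eq:tradeoff} is trivial. By \eqref{eq:NP} we may take $V=C(\mathcal R+\delta^2)$, which gives $(\mathcal R+\delta^2)^{3/2}\ge c\delta^2$. For $\delta_0$ small, $\mathcal R\ge c\,\delta^{4/3}$, as claimed.

For the statement made in the Discussion, note that the shortest $1-\alpha$ interval is $g(x_{n+1})\pm q_u$. Its symmetric difference with another interval lies in the two segments joining corresponding endpoints. So endpoint errors of root mean square at most $v$ give $V_u\le v^2$, and \eqref{eq:tradeoff} applies with $V=v^2$.

\subsection{Full conformal prediction and Jackknife-minmax on the family}
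Fix a member of $\mathcal H$, and first condition on covariates $x_1,\dots,x_N$ that are distinct. The scores $\sigma_i(y)$ then do not depend on $y$ and are i.i.d.\ with law $F^\circ$. The $R_i$ are also i.i.d.\ with this law. By \eqref{eq:Fo}, the quantile function of $F^\circ$ equals $v\mapsto q^\circ+\log\{\alpha/(1-v)\}$ for $v\ge1-\alpha-c$, and both functions are bounded for smaller $v$. The formula for the mean of an exponential order statistic shows that, in both cases, $\hat q^+_{n,\alpha}$ has mean
\[
q^\circ+\log\alpha+\sum_{j=\lfloor\alpha N\rfloor}^n\frac1j+O(e^{-cn})=q+O(\delta^2+1/n).
\]
Thus the full conformal set has conditional mean length $2q+O(\delta^2+1/n)$, and Jackknife-minmax has this mean length plus $\Delta$.

Repeated covariates are negligible. Let $T=h+\max_{i\le n}|\epsilon_i|$ and $z=|y-g(x_{n+1})|$. The test score is at least $z-T$. Each $\sigma_i(y)$ is at most $2T+z/2$, unless $i$ is the only training index with $x_i=x_{n+1}$. Since $\alpha N\ge2$, every $y\in\hat C^{\mathrm{FCP}}_{n,\alpha}$ has $z\le6T$. Both sets therefore have length at most $12T$. As $T$ is independent of the covariates, the event of a repetition contributes at most $12N^2\E T/J\le\delta^2$ once $J_0$ is large.

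Finally, for distinct covariates $\Delta\in\{0,\delta\}$, and $\Delta=0$ only if the $n$ signs used at $x_{n+1}$ agree. Let $\beta(\xi)$ be the probability, over the covariates, that they are distinct and these signs agree. The excess length of Jackknife-minmax is then $\delta\{1-\beta(\xi)\}+O(\delta^2+1/n)$. To make the statement about Jackknife-minmax uniform, we remove from $\mathcal H$ the tables with $\beta(\xi)>2^{2-n}$. This does not affect the lower bound, for the following reason. For a random table, $\E\beta\le2^{1-n}$. Also $\var\beta\le1/J$, since $\beta$ is an average, over the value of $x_{n+1}$, of $J$ independent variables in $[0,1]$. The removed tables thus have probability at most $4^n/J$. Condition the regular model on the retained tables. Then \eqref{eq:NP} holds as before, and each $\psi_u$ changes by at most $4^n/J$ uniformly. This adds $4^n/J$ to the error in Lemma~\ref{lem:attack}, which is absorbed in \eqref{eq:gain} by taking $J$ large. The proof of Theorem~\ref{thm:lower} is complete. \qed

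\section{Proof of Theorem~\ref{thm:alo}}\label{app:alo}

\subsection{Coverage}
Strong convexity gives $\|\tilde\theta_{/i}-\hat\theta_{/i}\|\le\|\nabla\Phi_i(\tilde\theta_{/i})\|/\nu$. Hence $|\tilde m_i-m_i|\le\gamma$ and $|\tilde R_i-R_i|\le\gamma$ for every dataset. By monotonicity and translation equivariance, each soft quantile in \eqref{eq:interval} changes by at most $2\gamma$. So does $\eta$, which is a $1$-Lipschitz function of $\Delta$. With the same draw of $L$,
\begin{equation}\label{eq:sandwich}
\Cs\subseteq\Ct,\qquad|\Ct|\le|\Cs|+16\gamma .
\end{equation}
Theorem~\ref{thm:cover} gives the coverage claim.

\subsection{Leave-one-out estimates}
Now let Assumption~\ref{ass:gauss} hold. The estimates in this subsection follow the approach of \cite{elkaroui,rad}. Write $A\prec b$ if for every $D>0$ there is a $k$ such that $\PP\{|A|>b\log^kn\}\le n^{-D}$ for large $n$. Such bounds are preserved by products and by maxima over polynomially many indices. Let $X$ be the design matrix, and let $X_{/i}$ omit its $i$-th row. Every random variable below is bounded by a fixed polynomial in $n$, $\|X\|$, $\|\epsilon\|$ and $\|x_{n+1}\|$. Therefore $A\prec b$, with $b\ge1/n$ deterministic, implies $\E A^4\le b^4\polylog(n)$.

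Standard Gaussian bounds give $\|X\|+\|x_{n+1}\|\prec1$, with moments of all orders bounded. Strong convexity gives
\begin{equation}\label{eq:norm}
\|\hat\theta_{/i}-\theta^*\|\le\|\nabla\Phi_i(\theta^*)\|/\nu\le C(1+\|X\|)(\sqrt n+\|\epsilon\|)\prec\sqrt n .
\end{equation}
As $x_i$ is independent of $\hat\theta_{/i}$, we get $R_i\prec1$. Put $v_i=\hat\theta-\hat\theta_{/i}$ and $t_i=\rho'(y_i-x_i^\top\hat\theta)$, so that $\nabla\Phi_i(\hat\theta)=t_ix_i$. Then $\|v_i\|\le\|\nabla\Phi(\hat\theta_{/i})\|/\nu\le C(1+R_i)\|x_i\|\prec1$, and hence $t_i\prec1$.

Define $\|v\|_*=\max\{\|X_{/i}v\|_\infty,\|v\|_\infty\}\le(1+\|X\|)\|v\|$. With $\Lambda=C(1+\|X\|^2)\prec1$, Assumption~\ref{ass:gauss}(c) gives, for all $\theta,\theta'$,
\begin{equation}\label{eq:hess}
\|\nabla^2\Phi_i(\theta)\|\le\Lambda,\qquad\|\nabla^2\Phi_i(\theta)-\nabla^2\Phi_i(\theta')\|\le\Lambda\|\theta-\theta'\|_* .
\end{equation}
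Given $\D_{/i}$, the vector $a_i=\nabla^2\Phi_i(\hat\theta_{/i})^{-1}x_i$ is centered Gaussian with covariance at most $(C/n)I$. Thus $\|a_i\|\prec1$ and $\|a_i\|_*\prec n^{-1/2}$. By strong convexity and \eqref{eq:hess},
\begin{equation}\label{eq:expand}
\nu\|v_i-t_ia_i\|\le\|\nabla\Phi_i(\hat\theta_{/i}+t_ia_i)-t_ix_i\|\le\Lambda t_i^2\|a_i\|_*\|a_i\|\prec n^{-1/2}.
\end{equation}
In particular, $\|v_i\|_*\prec n^{-1/2}$.

Let $e_k=\theta_i^{(k)}-\hat\theta_{/i}$, so that $e_0=v_i$. Since $\nabla\Phi_i(\theta_i^{(k)})=\int_0^1\nabla^2\Phi_i(\hat\theta_{/i}+se_k)e_k\,ds$, equations \eqref{eq:chord} and \eqref{eq:hess} give
\[
\|e_{k+1}\|\le\nu^{-1}\Lambda(\|v_i\|_*+\|e_k\|_*)\|e_k\| .
\]
Hence $\|e_1\|\prec n^{-1/2}$ and $\|e_2\|\prec n^{-1}$. As $\|\nabla\Phi_i(\theta_i^{(2)})\|\le\Lambda\|e_2\|$, we obtain
\begin{equation}\label{eq:gamma}
\E\gamma\le\polylog(n)/n .
\end{equation}

\subsection{Verification of Assumption~\ref{ass:class}}
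We take $\delta=n^{-1/2}\log^kn$ with $k$ large. For a sample $S$ with fitted coefficient $\hat\theta_S$, put $\tau_S=\|\Sigma^{1/2}(\hat\theta_S-\theta^*)\|$. Given $S$, a fresh signed residual is distributed as $\epsilon+\tau_SW$, where $W$ is an independent standard normal variable. By \eqref{eq:norm}, $\E\tau_S^4\le C$.

(a) Since $x_{n+1}$ is independent of the $v_i$, we have $\Delta\le2\max_i|x_{n+1}^\top v_i|\prec n^{-1/2}$. Also $\E R_1^4\le C$.

(b) The density of $F_S$ is at most twice the supremum of the noise density. The function $z\mapsto\PP\{|\epsilon+z|\le t\}$ has a Lipschitz derivative, uniformly in $t$. By Taylor's formula, adding an independent $\mathcal N(0,s)$ variable to its argument changes its mean by at most $Cs$. Thus $F_S(t)$ is a Lipschitz function of $\tau_S^2$, and $\var F_S(t)\le C\var(\tau_S^2)$.

The vector $z_i=\Sigma(\hat\theta_{/i}-\theta^*)$ depends only on $\D_{/i}$, and $\|z_i\|\prec n^{-1/2}$. So $z_i^\top a_i\prec n^{-1}$, and \eqref{eq:expand} yields
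\[
\tau_\D^2-\tau_{\D_{/i}}^2=2z_i^\top v_i+v_i^\top\Sigma v_i\prec n^{-1}.
\]
The Efron--Stein inequality gives $\var(\tau_\D^2)\le\sum_i\E(\tau_\D^2-\tau_{\D_{/i}}^2)^2\le\polylog(n)/n$. The same argument at sample size $n-1$ proves (b).

(c) The signed residual has a Lipschitz density, so $F'$ is Lipschitz on $(0,\infty)$. The density and moment bounds give $c\le q\le C$. The noise density is bounded below on compact sets, and $|\tau_SW|\le C$ with probability at least $1/2$. Hence $\varphi=F'(q)\ge c$. Taylor's formula proves (c) for $t>0$. For $t\le0$ it follows from $|t-q|\ge c$.

For large $n$ we have $\delta\le w=n^{-1/3}\le w_0$. Theorem~\ref{thm:upper} gives $\E|\Cs|\le2q+n^{-2/3}\polylog(n)$. Combining this with \eqref{eq:sandwich} and \eqref{eq:gamma} proves Theorem~\ref{thm:alo}. \qed

\end{document}
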